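\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\fs}{{\mathfrak s}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\as}{\stackrel{{\mathrm{a.s.}}}{\longrightarrow}}
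\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Identification and parameter estimation for affine diffusions\\[2mm]
based on discrete time observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 60J60, 60J80, 62F12, 91G70.}
\footnote{\textit{Key words and phrases\/}: affine diffusion, Heston model, aliasing, Riccati equation, conditional least squares estimation.}

\begin{abstract}
We solve the aliasing problem for affine diffusions on $\RR_+^m\times\RR^{d-m}$: two of them have the same transition kernel at a fixed time if and only if finitely many explicit matrix identities hold. No stationarity, non-degeneracy, Feller or eigenvalue condition is assumed. In particular, multi-type Cox--Ingersoll--Ross and multi-factor Heston models are identified at every sampling frequency, although their conditional means can be aliased. In the subcritical case we deduce strong consistency and asymptotic normality of a conditional least squares estimator of all the parameters.
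\end{abstract}

\section{Introduction}

Affine diffusions are the standard multi-factor models for interest rates and stochastic volatility, and they are usually fitted to data recorded on a fixed time grid. Every estimation method for them presupposes that such data determine the parameters.

We examine this question for the general affine diffusion
\begin{equation}\label{SDE}
 \dd X_t=(b+BX_t)\,\dd t+\Bigl(2\alpha_0+2\sum_{i=1}^m X_{t,i}\,\alpha_i\Bigr)^{1/2}\dd W_t,\qquad t\geq0,
\end{equation}
on $\DD:=\RR_+^m\times\RR^{d-m}$, driven by a $d$-dimensional standard Wiener process, with an arbitrary admissible parameter $\theta=(b,B,\alpha_0,\ldots,\alpha_m)$, see Definition \ref{Def_adm}. This class contains the Ornstein--Uhlenbeck processes ($m=0$), the multi-type Cox--Ingersoll--Ross (CIR) processes ($m=d$), the Heston model \cite{Hes} with its multi-factor versions, and the term structure models of Dai and Singleton \cite{DaiSin}. All coordinates are observed at the integer times; any other step reduces to this by a change of the time unit. We call the transition kernel over one time unit the \emph{skeleton}, and two parameters with the same skeleton \emph{aliases}.

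Our starting point is the work of Barczy, Pap and T. Szab\'o \cite{BarPapSza} on the subcritical Heston model, which follows Overbeck and Ryd\'en \cite{OveRyd}. They compute the conditional least squares estimator (CLSE) of the coefficients of the one-step conditional mean, and return to the drift parameters through an explicit bijection. With several factors there is no such bijection, because $\ee^B$ does not determine $B$. For example, in the spirit of Speakman \cite{Spe}, let $m=d=3$, let $\Pi$ be a cyclic permutation matrix, and put
\begin{equation}\label{example}
 b=(1,1,1)^\top,\qquad B=4(\Pi+\Pi^\top)-9\,\mathrm{Id},\qquad \wt B=B+\frac{2\pi}{\sqrt3}(\Pi-\Pi^\top).
\end{equation}
Both drifts are admissible and mean reverting, and they give the same conditional mean at all integer times. Does the rest of the skeleton tell them apart, even if the diffusion coefficients are unknown and can be used to compensate?

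Theorem \ref{Thm_main} answers this for every pair of affine diffusions on $\DD$. Call a non-negative coordinate \emph{noisy} if its diffusion coefficient is not identically zero. To $\theta$ we attach an explicit matrix $M$, an enlargement of the drift matrix. Two parameters are aliases if and only if
\begin{itemize}
\item the noisy coordinates have the same instantaneous covariances with all the coordinates,
\item $\ee^M=\ee^{\wt M}$, and
\item the rows and columns of $\ee^{tM}$ and $\ee^{t\wt M}$ with noisy index agree \emph{for all} $t$.
\end{itemize}
It follows that the skeleton determines the law of the whole continuous time trajectory of the noisy coordinates, jointly with the observations. Multi-type CIR and multi-factor Heston models with noisy factors are always identified, and in \eqref{example} one noisy coordinate suffices to separate the two drifts. Mean reverting models with $m\geq1$ are identified outside a proper algebraic subset of the parameter space.

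The aliasing problem goes back to Phillips \cite{Phi}. For Gaussian diffusions it was analysed by Hansen and Sargent \cite{HanSar}, Kessler and Rahbek \cite{KesRah} and Blevins \cite{Ble}. There both the drift and the diffusion matrix can be aliased, and for $m=0$ our theorem reduces to the known Gaussian criterion. Within the class of reversible processes the generator is identified by the spectral theorem, see Hansen and Scheinkman \cite{HanSch}; Nickl \cite{Nic} proves stability estimates and consistency for reversible diffusions in bounded domains. Affine diffusions are in general neither Gaussian nor reversible. General estimation methods for them, such as those of Singleton \cite{Sin} and Carrasco et al.\ \cite{CarCheFloGhy}, take identifiability as a hypothesis. It can be enforced by restricting the eigenvalues of $B$ in advance, for instance by taking $B$ triangular. As far as we know, without such a restriction the problem was open already for three-type CIR processes.

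The proof rests on the remark that the Riccati vector fields of two aliases, and hence all their Lie brackets, are preserved by the same time-one map. We study this map at infinity. The expansion used in Lemma \ref{Lem_face} is inspired by the logarithmic series of Painlev\'e analysis, see Goriely \cite{Gor}. Latent factors, state dependent jumps and other state spaces are not treated.

The paper is arranged as follows. Section 2 recalls the affine transform formula and introduces $M$. Section 3 describes the vector fields preserved by the time-one map. Section 4 contains the classification and its consequences. In Section 5 we prove that in the subcritical case a CLSE of all the parameters, volatilities and correlations included, is strongly consistent and asymptotically normal, see Theorem \ref{Thm_CLSE}.

\section{Preliminaries}

We write $\RR_+:=[0,\infty)$, $\RR_-:=(-\infty,0]$, $\CC_-:=\{z\in\CC:\Re z\leq0\}$, $I:=\{1,\ldots,m\}$ and $J:=\{m+1,\ldots,d\}$. Index sets in subscripts denote subvectors and submatrices, and $e_i$ are the unit vectors. The Jacobian of a map $\Phi$ is $\Phi'$, and the bracket of two vector fields is $[V,W]:=W'V-V'W$, which is their commutator as derivations. The constant $C$ may change from line to line. Objects belonging to a second parameter $\wt\theta$ carry a tilde.

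\begin{Def}\label{Def_adm}
The parameter $\theta=(b,B,\alpha_0,\ldots,\alpha_m)$ is admissible if $b\in\DD$, $B_{IJ}=0$, the off-diagonal entries of $B_{II}$ are non-negative, and each $\alpha_i$ is a symmetric positive semi-definite $d\times d$ matrix with $(\alpha_i)_{kk}=0$ for $k\in I\setminus\{i\}$.
\end{Def}

Every affine diffusion on $\DD$ has the form \eqref{SDE} with an admissible parameter. For this and for the next proposition, see Duffie et al.\ \cite[Theorem 2.7]{DufFilSch} and Filipovi\'c and Mayerhofer \cite[Theorems 3.2 and 8.1]{FilMay}.

\begin{Pro}\label{Pro_affine}
For admissible $\theta$ and $x\in\DD$, the SDE \eqref{SDE} has a $\DD$-valued solution with $X_0=x$, which is unique in law and Markov. For $u\in\CC_-^I\times\ii\RR^J$,
\[
 \EE\bigl(\ee^{u^\top X_t}\bigr)=\exp\{\phi^t(u)+\psi^t(u)^\top x\},\qquad t\geq0,
\]
where $\phi^0(u)=0$, $\psi^0(u)=u$ and
\begin{equation}\label{Riccati}
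 \partial_t\phi=b^\top\psi+\psi^\top\alpha_0\psi,\qquad
 \partial_t\psi=B^\top\psi+\sum_{i\in I}(\psi^\top\alpha_i\psi)\,e_i .
\end{equation}
The solution of \eqref{Riccati} exists for all $t\geq0$ and stays in $\CC_-\times\CC_-^I\times\ii\RR^J$.
\end{Pro}

By continuity in $u$, two parameters are aliases if and only if $(\phi^1,\psi^1)=(\wt\phi^1,\wt\psi^1)$.

Put $\sigma_i:=(\alpha_i)_{ii}$ for $i\in I$, and $\sigma_0:=0$. The set of \emph{noisy} indices is $N:=\{i:\sigma_i>0\}$. For $i\in N$ let $c_i:=\sigma_i^{-1}(\alpha_i)_{Ji}\in\RR^J$. With $w:=u_J$, completing the square gives
\[
 u^\top\alpha_iu=\sigma_i(u_i+c_i^\top w)^2+w^\top Q_iw\quad(i\in N),\qquad
 u^\top\alpha_iu=w^\top Q_iw\quad(i\notin N),
\]
with positive semi-definite matrices $Q_0,\ldots,Q_m$. As in \cite[Section 7]{FilMay}, we remove the correlations by the bijection
\[
 Tx:=\Bigl(x_I,\;x_J-\sum_{i\in N}x_ic_i\Bigr)
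\]
of $\DD$. The affine diffusion $TX$ has parameter $(Tb,TBT^{-1},(T\alpha_iT^\top)_i)$, which we call the \emph{reduced form} of $\theta$. It has the same $\sigma_i$, $Q_i$, $b_I$, $B_{II}$ and $B_{JJ}$, and its $c_i$ vanish. If $\wh\psi$ belongs to the reduced form, then
\begin{equation}\label{conj}
 \psi^t=T^\top\circ\wh\psi^t\circ(T^\top)^{-1},\qquad T^\top u=u-\sum_{i\in N}(c_i^\top w)e_i .
\end{equation}

\begin{Def}\label{Def_field}
Let $S$ and $J$ be disjoint finite sets. A Riccati field is a vector field on $\CC^{S\cup J}$ of the form
\[
 R(u)=Au+\sum_{i\in S}\bigl(\sigma_iu_i^2+w^\top Q_iw\bigr)e_i,\qquad w:=u_J,
\]
where $\sigma_i\geq0$, the $Q_i$ are positive semi-definite, and $A$ is a real matrix such that $A_{JS}=0$ and the off-diagonal entries of $A_{SS}$ are non-negative. It is called pure if $J=\emptyset$.
\end{Def}

For a Riccati field we put $K:=A_{JJ}$, $N:=\{i\in S:\sigma_i>0\}$ and $P:=S\setminus N$, and we write $u=(v,p,w)$ with $v:=u_N$ and $p:=u_P$. Its flow is $\Psi^t$, and $\Psi:=\Psi^1$. By Proposition \ref{Pro_affine}, used with $B=A^\top$, the flow is defined for all $t\geq0$ on
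\[
 \cU:=\CC_-^S\times\ii\RR^J
\]
and maps this set into itself.

The \emph{Riccati field of $\theta$} is the right-hand side of \eqref{Riccati} for the reduced form of $\theta$, with $\phi$ as coordinate number $0$. Thus
\begin{equation}\label{A}
 S=\{0\}\cup I,\qquad A=\begin{bmatrix}0&(Tb)^\top\\0&(TBT^{-1})^\top\end{bmatrix},\qquad K=B_{JJ}^\top .
\end{equation}

We will use two kinds of subsystems. First, the subspace $\{w=0\}$ is preserved by the flow, and the restriction of $R$ to it is pure. Second, for distinct $i,k\in S$ draw an arrow from $k$ to $i$ if $A_{ik}>0$. Then $i$ is reachable from $k$ if and only if $(\ee^A)_{ik}>0$. Since $\Psi'(0)=\ee^A$, the communicating classes are determined by the restriction of $\Psi$ to $\{w=0\}$. Let $\Gamma$ be such a class, and let $u$ vanish outside $\Gamma$. The coordinates of $\Psi^t(u)$ which are not reachable from $\Gamma$ stay zero, and a reachable coordinate with an arrow into $\Gamma$ belongs to $\Gamma$. Hence $u_\Gamma\mapsto\Psi^t_\Gamma(u)$ is the flow of the pure Riccati field with data $(\sigma_\Gamma,A_{\Gamma\Gamma})$. We call this field the \emph{subsystem on $\Gamma$}.

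Next we define $M$. Let $\iota(u):=(u,ww^\top)$, regarded as the vector with coordinates $u_i$, $i\in S\cup J$, and $w_kw_l$, $k\leq l$. Denote its dimension by $\nu$. These monomials are linearly independent, so $\iota(\cU)$ spans $\CC^\nu$. Let $\fh$ be the space of real polynomial vector fields whose $S$-components are sums of a linear form in $u$ and a quadratic form in $w$, and whose $J$-components are linear forms in $w$. Each $W\in\fh$ has a unique \emph{lift} $\wh W\in\RR^{\nu\times\nu}$ such that $\iota'(u)W(u)=\wh W\iota(u)$. The space $\fh$ is closed under brackets, and $[V,W]$ has lift $\wh W\wh V-\wh V\wh W$. We let $M$ be the lift of
\[
 R^\circ(u):=R(u)-\sum_{i\in N}\sigma_iu_i^2e_i .
\]
Explicitly, $M$ acts on a vector $u$ and a symmetric matrix $\Sigma$ by
\begin{equation}\label{M}
 M(u,\Sigma)=\Bigl(Au+\sum_{i\in S}\tr(Q_i\Sigma)e_i,\;K\Sigma+\Sigma K^\top\Bigr).
\end{equation}

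\begin{Def}\label{Def_matched}
Two Riccati fields with the same index sets are matched if $\sigma=\wt\sigma$ and
\begin{equation}\label{rowcol}
 M^ke_i=\wt M^ke_i,\qquad e_i^\top M^k=e_i^\top\wt M^k,\qquad i\in N,\quad k=1,\ldots,\nu .
\end{equation}
\end{Def}

With $\Delta:=\wt M-M$, condition \eqref{rowcol} says that $\Delta M^ke_i=0$ and $e_i^\top M^k\Delta=0$ for $0\leq k<\nu$. By the Cayley--Hamilton theorem this extends to all $k$. So \eqref{rowcol} holds if and only if the rows and columns of $\ee^{tM}$ and $\ee^{t\wt M}$ with noisy index agree for all $t$.

\begin{Lem}\label{Lem_Volterra}
If $R$ and $\wt R$ are matched, then for $u\in\cU$ and $t\geq0$,
\[
 \wt\Psi^t_N(u)=\Psi^t_N(u),\qquad
 \iota(\wt\Psi^t(u))-\iota(\Psi^t(u))=\bigl(\ee^{t\wt M}-\ee^{tM}\bigr)\iota(u).
\]
\end{Lem}

\noindent{\bf Proof.}
By variation of constants,
\begin{equation}\label{Volterra}
 \iota(\Psi^t(u))=\ee^{tM}\iota(u)+\sum_{i\in N}\sigma_i\int_0^t\Psi^s_i(u)^2\,\ee^{(t-s)M}e_i\,\dd s .
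\end{equation}
The noisy rows of \eqref{Volterra} form a closed Volterra equation for $\Psi^t_N(u)$, which is the same for the two fields. Its continuous solution is unique by Gronwall's inequality. This gives the first identity. Since the noisy columns agree too, the integrals in \eqref{Volterra} coincide, which gives the second.
\proofend

\section{Vector fields preserved by the time-one map}

Fix a Riccati field $R$. A vector field $W$ with real polynomial components is called \emph{invariant} if
\begin{equation}\label{invariant}
 \Psi'(u)W(u)=W(\Psi(u))
\end{equation}
for $u$ near $0$. As $\Psi$ is holomorphic in a neighbourhood of the connected set $\cU$, identity \eqref{invariant} then holds on $\cU$. Hence $\Psi$ maps integral curves of $W$ lying in $\cU$ to integral curves of $W$. The invariant fields form a Lie algebra. It contains every Riccati field whose time-one map equals $\Psi$ on $\cU$, because the two maps then agree near $0$ by the identity theorem.

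In the first two lemmas $R$ is pure and $j\in N$ is fixed, and we write $u=(x,y)$ with $x:=u_j$ and $y:=(u_k)_{k\ne j}$.

\begin{Lem}\label{Lem_degree}
Let $R$ be pure and $j\in N$. For every $t_0>0$ there is a constant $C$ such that
\begin{equation}\label{log}
 \|\Psi^{t_0}(u)\|+\int_0^{t_0}\|\Psi^t(u)\|\,\dd t\leq C\bigl(1+\|y\|+\log(1+|x|)\bigr),\qquad u\in\RR_-^S .
\end{equation}
Moreover, the degrees in $x$ of all invariant fields are bounded by a common constant.
\end{Lem}

\noindent{\bf Proof.}
Let $\xi(t):=-\Psi^t_j(u)\geq0$ and $\mu(t):=\max_{s\leq t}\sum_{k\ne j}|\Psi^s_k(u)|$. On $[0,t]$ we have $\dot\xi\leq-\sigma_j\xi^2+C\xi+C\mu(t)$. If $C_1$ is large enough, depending only on $R$, then $s\mapsto|x|/(1+\sigma_j|x|s)+C_1(1+\mu(t))$ is a supersolution. Hence
\[
 \xi(t)\leq\frac{|x|}{1+\sigma_j|x|t}+C_1(1+\mu(t)).
\]
The quadratic terms can only decrease $|\Psi^t_k(u)|$, so $\mu(t)\leq C\|y\|+C\int_0^t(\xi+\mu)\,\dd s$. These two inequalities and Gronwall's inequality yield \eqref{log}.

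By the variational equation and \eqref{log},
\[
 \|\Psi'(u)^{-1}\|\leq\exp\int_0^1\|R'(\Psi^t(u))\|\,\dd t\leq\ee^{C_2(1+\|y\|)}(1+|x|)^{C_2},
\]
where $C_2$ depends only on $R$. Let $W$ be invariant, fix $y$ with non-positive coordinates, and let $x\to-\infty$. Then $W(\Psi(u))$ grows at most like a power of $\log|x|$, so $W(u)=O(|x|^{C_2+1})$ by \eqref{invariant}. The coefficients of the higher powers of $x$ are therefore polynomials in $y$ vanishing on an orthant, and so they are zero.
\proofend

The next lemma turns this bound into information on the coefficients.

\begin{Lem}\label{Lem_face}
Let $R$ be pure and $j\in N$.
\begin{itemize}
\item[{\rm(i)}] If a linear field $u\mapsto Eu$ is invariant, then $Ee_j=0$.
\item[{\rm(ii)}] If a pure Riccati field $\wt R$ with $\wt\sigma_j>0$ is invariant, then $\wt\sigma_k/\wt\sigma_j=\sigma_k/\sigma_j$ for every $k$ reachable from $j$ in the graph of $R$.
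\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
\emph{Step 1: expansion at $x=\infty$.} In the variables $\zeta:=-1/x$ and $y$ we have $\partial_x=\zeta^2\partial_\zeta$, and
\[
 R=g\,\partial_\zeta+\bigl(F(y)-\zeta^{-1}\gamma\bigr)\cdot\partial_y,\qquad g:=\sigma_j-A_{jj}\zeta+h(y)\zeta^2,
\]
where, for $k\neq j$,
\[
 \gamma_k:=A_{kj},\qquad h(y):=\sum_{l\ne j}A_{jl}y_l,\qquad F_k(y):=\sigma_ky_k^2+\sum_{l\ne j}A_{kl}y_l .
\]
We work with formal vector fields whose components are Laurent series in $\zeta$, with finitely many negative powers and with coefficients in $\RR[y]$. They form a Lie algebra containing the polynomial fields. Since $g$ is an invertible power series, each formal field can be written uniquely as $W=fR+Z$, where $Z$ has only $y$-components. Let $W_r=(f_r,Z_r)$ be the coefficient of $\zeta^r$ in $(f,Z)$. The \emph{order} of $W\neq0$ is the least $r$ with $W_r\ne0$. A direct calculation gives
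\begin{equation}\label{bracket}
 [R,fR+Z]=\Bigl(Rf-\frac{\zeta^2h(Z)}{g}\Bigr)R+\Bigl(RZ-F'Z+\frac{h(Z)}{g}(\zeta^2F-\zeta\gamma)\Bigr)\cdot\partial_y,
\end{equation}
where $R$ acts on $f$ and on the components of $Z$ as a derivation. Put $\partial_\gamma:=\gamma\cdot\partial_y$. If $W$ has order at least $r$, then by \eqref{bracket} the field $[R,W]$ has order at least $r-1$, and
\begin{equation}\label{leading}
 [R,W]_{r-1}=(r\sigma_j-\partial_\gamma)W_r .
\end{equation}
As $\partial_\gamma$ lowers degrees, $r\sigma_j-\partial_\gamma$ is bijective on $\RR[y]$ for $r\ne0$. Thus \emph{taking the bracket with $R$ lowers every non-zero order by exactly one.}

By Lemma \ref{Lem_degree}, the orders of the invariant fields are bounded from below. Repeated brackets with $R$ show that none of them is negative. Applying \eqref{leading} with $r=0$, we conclude that
\begin{equation}\label{order0}
 \text{every invariant $W$ has order at least $0$ and satisfies $\partial_\gamma W_0=0$.}
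\end{equation}

\emph{Step 2: proof of {\rm(i)}.} For the field $Eu$ we have $f=O(\zeta)$ and $Z_{-1}=-(E_{kj})_{k\ne j}$. By \eqref{order0}, $Ee_j=\lambda e_j$ for some $\lambda\in\RR$. By \eqref{invariant}, the real analytic function $\chi(x):=\Psi(xe_j)$, $x\leq0$, satisfies $\lambda x\chi'(x)=E\chi(x)$. So its $r$-th Taylor coefficient at $0$ vanishes unless $r\lambda$ is an eigenvalue of $E$. If $\lambda\ne0$, then $\chi$ is a polynomial, and it is constant by \eqref{log}. This contradicts $\chi'(0)=\ee^Ae_j\ne0$.

\emph{Step 3: a formal field commuting with all invariant fields.} By \eqref{leading}, the equation $[R,\Lambda]=0$ can be solved recursively for a formal field $\Lambda=f^*R+Z^*$ of order at least $0$ with $\Lambda_0=(0,\gamma/\sigma_j)$. By \eqref{bracket}, $Rf^*=O(\zeta^2)$. Together with $f^*_0=0$, this gives $f^*=O(\zeta^3)$. If $W=fR+Z$ is invariant, then
\[
 [\Lambda,W]=(\Lambda f-Zf^*)R+f^*[R,Z]+[Z^*,Z]
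\]
has order at least $0$, and $[\Lambda,W]_0=\sigma_j^{-1}\partial_\gamma W_0=0$ by \eqref{order0}. Suppose that $[\Lambda,W]\neq0$, and let $r\geq1$ be its order. Since $[R,[\Lambda,W]]=[\Lambda,[R,W]]$, after $r$ brackets with $R$ we obtain an invariant field $V$ such that $[\Lambda,V]$ has order exactly $0$. We have just excluded this. Hence $\Lambda$ commutes with every invariant field.

\emph{Step 4: $\Lambda$ determines the ratios $\sigma_k/\sigma_j$.} In the coordinate frame,
\begin{equation}\label{Lambda}
 \Lambda=\Bigl(\sum_{r\geq3}a_r\zeta^r\Bigr)\partial_\zeta+\sum_{k\ne j}\Bigl(\sum_{r\geq0}Y_r^k\zeta^r\Bigr)\partial_{y_k},\qquad Y_0^k=\frac{\gamma_k}{\sigma_j},
\end{equation}
with $a_r,Y_r^k\in\RR[y]$. Put $a_2:=0$ and $Y^k_{-1}:=0$. The coefficient of $\zeta^r\partial_{y_k}$ in $[R,\Lambda]=0$ gives, for $r\geq0$,
\begin{equation}\label{recursion}
\begin{split}
 \bigl((r+1)\sigma_j-\partial_\gamma\bigr)Y^k_{r+1}
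 &=\sum_{l\ne j}A_{kl}Y^l_r+\bigl(2\sigma_ky_k+rA_{jj}-F\cdot\partial_y\bigr)Y^k_r\\
 &\quad-(r-1)hY^k_{r-1}+a_{r+2}\gamma_k .
\end{split}
\end{equation}
For $k\ne j$, let $\delta(k)+1$ be the length of a shortest path from $j$ to $k$, with $\delta(k)=\infty$ if there is none. We claim that, for every $r\geq0$,
\begin{itemize}
\item[(a)] if $\delta(k)>r$, then $Y^k_r=0$;
\item[(b)] if $\delta(k)=r$, then $Y^k_r$ is a positive constant $\lambda_k$;
\item[(c)] if $\delta(k)=r-1$, then $Y^k_r-\dfrac{2\sigma_k\lambda_k}{r\sigma_j}\,y_k$ is an affine function of those $y_l$ for which $\delta(l)<\delta(k)$.
\end{itemize}
For $r=0$ this holds because $\gamma_k>0$ if and only if $\delta(k)=0$. Assume the claim up to $r$, and let $\delta(k)\geq r$. The second line of \eqref{recursion} vanishes, since $Y^k_{r-1}=0$ and either $r=0$ or $\gamma_k=0$. Further, $A_{kl}\ne0$ implies $\delta(l)\geq\delta(k)-1$. So the right-hand side of \eqref{recursion} is zero if $\delta(k)>r+1$, and it is a positive constant if $\delta(k)=r+1$. If $\delta(k)=r$, then it is $2\sigma_k\lambda_ky_k$ plus an affine function of the $y_l$ with $\delta(l)<r$. The inverse of $(r+1)\sigma_j-\partial_\gamma$ divides constants by $(r+1)\sigma_j$, and it does the same to affine functions up to an additive constant. This proves the claim.

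Consequently $\delta(k)$ is the order of the $y_k$-component of $\Lambda$. If it is finite, then $\sigma_k/\sigma_j$ can be read off from the first two terms of that component.

Now let $\wt R$ be as in (ii). Writing $\wt R=fR+Z$, we find $f_0=\wt\sigma_j/\sigma_j$ and $Z_{-1}=f_0\gamma-\wt\gamma$. By \eqref{order0}, $\wt\gamma/\wt\sigma_j=\gamma/\sigma_j$, so \eqref{Lambda} holds with the data of $\wt R$ as well. By Step 3, $[\wt R,\Lambda]=0$. Hence the claim also holds for $\wt R$ and the same $\Lambda$, and (ii) follows.
\proofend

We return to general Riccati fields, and let all the variables tend to infinity together.

\begin{Lem}\label{Lem_scaling}
Let $u^\rho=(v^\rho,p^\rho,w^\rho)\in\cU$ satisfy
\[
 \Re u^\rho=O(\rho^2),\qquad\Im u^\rho=O(\rho),\qquad\rho^{-2}p^\rho\to p^\circ,\qquad\rho^{-1}w^\rho\to\ii w^\circ\qquad\text{as $\rho\to\infty$.}
\]
Put $w(t):=\ee^{tK}w^\circ$, $w^*:=w(1)$ and
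\[
 p^*:=\ee^{A_{PP}}p^\circ-\int_0^1\ee^{(1-t)A_{PP}}\bigl(w(t)^\top Q_kw(t)\bigr)_{k\in P}\,\dd t .
\]
Then
\begin{itemize}
\item[{\rm(i)}] $\rho^{-2}\Psi_P(u^\rho)\to p^*$ and $\rho^{-1}\Psi_J(u^\rho)\to\ii w^*$;
\item[{\rm(ii)}] $\Psi_N(u^\rho)=O(\rho)$ and $\Im\Psi_N(u^\rho)=o(\rho)$;
\item[{\rm(iii)}] if $i\in N$ and $w^{*\top}Q_iw^*>0$, then $\limsup_{\rho\to\infty}\rho^{-1}\Re\Psi_i(u^\rho)<0$.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
Write $\Psi^t(u^\rho)=-\xi(t)+\ii\eta(t)$. Then $\xi_S\geq0$, $\xi_J=0$, and $\rho^{-1}\eta_J(t)\to w(t)$ uniformly on $[0,1]$. For $i\in S$,
\[
 \dot\xi_i=-\sigma_i\xi_i^2+\sigma_i\eta_i^2+\eta_J^\top Q_i\eta_J+(A\xi)_i,\qquad
 \dot\eta_i=-2\sigma_i\xi_i\eta_i+(A\eta)_i .
\]
In both equations the first term is dissipative. Gronwall's inequality gives $\eta=O(\rho)$, and then $\xi=O(\rho^2)$, uniformly on $[0,1]$. For $i\in N$ we obtain $\dot\xi_i\leq-\sigma_i\xi_i^2+C\rho^2$, whence $\xi_i(t)\leq(\sigma_it)^{-1}+C\rho$. This proves the first half of (ii). It also shows that $\rho^{-2}\xi_N\to0$ boundedly on $(0,1]$, so (i) follows by variation of constants in the equation for $\xi_P$.

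Let $i\in N$, and suppose that for some $\vare>0$ and $\tau\in(0,1]$,
\begin{equation}\label{barrier}
 \sigma_i\eta_i^2+\eta_J^\top Q_i\eta_J\geq4\sigma_i\vare^2\rho^2\qquad\text{on $[1-\tau,1]$.}
\end{equation}
We have $(A\xi)_i\geq A_{ii}\xi_i$. So for large $\rho$ we get $\dot\xi_i\geq2\sigma_i\vare^2\rho^2$ at all points of this interval where $\xi_i\leq\vare\rho$. Therefore $\xi_i\geq\vare\rho$ on $[1-\tau/2,1]$ for large $\rho$. This proves (iii).

Finally, suppose that $|\eta_i(1)|\geq4\vare\rho$ along a subsequence. Almost everywhere,
\[
 \frac{\dd}{\dd t}|\eta_i|\leq-2\sigma_i\xi_i|\eta_i|+C\rho\leq C\rho .
\]
Hence $|\eta_i|\geq2\vare\rho$ on an interval $[1-\tau,1]$ independent of $\rho$, and \eqref{barrier} holds. On $[1-\tau/2,1]$ the derivative of $|\eta_i|$ is then at most $-4\sigma_i\vare^2\rho^2+C\rho$. This contradicts $\eta=O(\rho)$.
\proofend

\begin{Lem}\label{Lem_h}
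If $W\in\fh$ is invariant, then $W$ does not depend on $v$, and $W_N=0$.
\end{Lem}

\noindent{\bf Proof.}
The restriction of $W$ to $\{w=0\}$ is an invariant linear field for the restriction of $R$. By Lemma \ref{Lem_face} (i), $W$ does not depend on $v$. Write $W_N=r(p,w)=r^{(1)}(w)+r^{(2)}(p,w)$, where $r^{(1)}$ collects the terms which are linear in $w$.

The flow of $W$ is given by $\iota(u_s)=\ee^{s\wh W}\iota(u)$. Thus $w_s$ is a real linear function of $w$, and the other coordinates of $u_s$ are real linear combinations of the coordinates of $\iota(u)$. In particular $v_s=v+r_s(p,w)$, where $r_s=r^{(1)}_s+r^{(2)}_s$ has the same form as $r$, and $\partial_sr_s|_{s=0}=r$.

Take $p^\circ\in(-\infty,0)^P$ and $w^\circ\in\RR^J$. Start the flow from $u^\rho:=(-\rho^2\mathbf 1,\rho^2p^\circ,\ii\rho w^\circ)$, where $\mathbf 1:=(1,\ldots,1)^\top$. Then $\rho^{-2}\Re u^\rho_s$ and $\rho^{-1}\Im u^\rho_s$ do not depend on $\rho$. So there is $s_0>0$ such that, for each $s\in[0,s_0]$, the points $u^\rho_s$ lie in $\cU$ and satisfy the assumptions of Lemma \ref{Lem_scaling}. By invariance,
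\begin{equation}\label{shear}
 \Psi_N(u^\rho_s)-\Psi_N(u^\rho)=r_s\bigl(\Psi_P(u^\rho),\Psi_J(u^\rho)\bigr),\qquad s\in[0,s_0].
\end{equation}
Divide by $\rho^2$, let $\rho\to\infty$, and then differentiate at $s=0$. This gives $r^{(2)}(p^*,\ii w^*)=0$. The map $(p^\circ,w^\circ)\mapsto(p^*,w^*)$ is a homeomorphism of $\RR^P\times\RR^J$, so the points $(p^*,w^*)$ fill an open set, and $r^{(2)}=0$.

Now $r$ and $r_s$ are linear functions of $w$. Take imaginary parts in \eqref{shear} and divide by $\rho$. By Lemma \ref{Lem_scaling} (i) and (ii), $r_s(w^*)=0$ for $s\in[0,s_0]$. Hence $r(w^*)=0$, and so $r=0$.
\proofend

\begin{Pro}\label{Pro_matched}
If a Riccati field $\wt R$ is invariant and $\wt\sigma=\sigma$, then $R$ and $\wt R$ are matched.
\end{Pro}

\noindent{\bf Proof.}
The fields $G_0:=\wt R-R$ and $G_{k+1}:=[R,G_k]$, $k\geq0$, are invariant, and $G_0\in\fh$. If $G_k\in\fh$, then by Lemma \ref{Lem_h} it commutes with $\sum_{i\in N}\sigma_iu_i^2e_i$, so $G_{k+1}=[R^\circ,G_k]\in\fh$. Hence all the $G_k$ belong to $\fh$. Their lifts satisfy $\wh G_0=\Delta:=\wt M-M$ and $\wh G_{k+1}=\wh G_kM-M\wh G_k$. By Lemma \ref{Lem_h}, $\wh G_ke_i=0$ and $e_i^\top\wh G_k=0$ for $i\in N$. Since
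\[
 \sum_{k\geq0}\frac{t^k}{k!}\wh G_k=\ee^{-tM}\Delta\,\ee^{tM},
\]
we get $\Delta\,\ee^{tM}e_i=0$ and $e_i^\top\ee^{-tM}\Delta=0$ for all $t\in\RR$. This implies \eqref{rowcol}.
\proofend

\begin{Cor}\label{Cor_time}
Let $R$ be pure, let $j\in N$, and suppose that every index is reachable from $j$. If a pure Riccati field $\wt R$ with $\wt\sigma_j>0$ is invariant, then $\wt\Psi_j=\Psi^\kappa_j$ on $\cU$, where $\kappa:=\wt\sigma_j/\sigma_j$.
\end{Cor}

\noindent{\bf Proof.}
By Lemma \ref{Lem_face} (ii), $\wt\sigma=\kappa\sigma$. By Proposition \ref{Pro_matched}, $R$ and $\kappa^{-1}\wt R$ are matched. Now apply Lemma \ref{Lem_Volterra} with $t=\kappa$.
\proofend

\section{Identification based on discrete time observations}

We can now prove the classification. The matrix $M$ of a parameter is given by \eqref{A} and \eqref{M}, and its size is $\nu=1+d+(d-m)(d-m+1)/2$.

\begin{Thm}\label{Thm_main}
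Two admissible parameters $\theta$ and $\wt\theta$ have the same skeleton if and only if the following conditions hold:
\begin{itemize}
\item[{\rm(i)}] $\sigma_i=\wt\sigma_i$ for $i\in I$, and $c_i=\wt c_i$ for $i\in N$;
\item[{\rm(ii)}] $\ee^M=\ee^{\wt M}$;
\item[{\rm(iii)}] for $i\in N$ and $k=1,\ldots,\nu$, the matrices $M^k$ and $\wt M^k$ have the same $i$-th row and the same $i$-th column.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
Let $R$ and $\wt R$ be the Riccati fields of the two parameters. If (i)--(iii) hold, then these fields are matched, and $\Psi=\wt\Psi$ by Lemma \ref{Lem_Volterra}. So the reduced forms are aliases. Since $T=\wt T$, so are $\theta$ and $\wt\theta$.

Conversely, let $\theta$ and $\wt\theta$ be aliases. The maps $T^\top$ and $\wt T^\top$ are the identity on $\{w=0\}$, so $\Psi=\wt\Psi$ on $\cU\cap\{w=0\}$. In particular, the communicating classes of the two fields are the same.

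First we show that $\sigma=\wt\sigma$. Let $\sigma_j>0$, and let $\Phi^t$ and $\wt\Phi^t$ be the flows of the two subsystems on the class $\Gamma$ of $j$. Then $\Phi^1=\wt\Phi^1$. If $\wt\sigma_j$ were zero, we would have $|\wt\Phi^1_j(xe_j)|\geq\ee^{\wt A_{jj}}|x|$ for $x\leq0$, contradicting \eqref{log}. So $\kappa:=\wt\sigma_j/\sigma_j>0$, and Corollary \ref{Cor_time} gives $\Phi^1_j=\Phi^\kappa_j$. By the flow property,
\[
 \Phi^{t+1}_j(u)=\Phi^{t+\kappa}_j(u),\qquad t\geq0,\quad u\in\RR_-^\Gamma .
\]
Suppose that $t_0:=|\kappa-1|>0$. The function $t\mapsto\Phi^t_j(u)$ is real analytic on $[0,\infty)$, so it has period $t_0$ on the whole half-line. Thus $\Phi^{t_0}_j(xe_j)=x$ for all $x\leq0$, which again contradicts \eqref{log}. Hence $\wt\sigma_j=\sigma_j$. Interchanging the two parameters, we get $\sigma=\wt\sigma$.

Next, let $i\in N$ and $w^\circ\in\RR^J$. By \eqref{conj} and Lemma \ref{Lem_scaling} (ii),
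\[
 \lim_{\rho\to\infty}\rho^{-1}\Im\psi^1_i(0,\ii\rho w^\circ)=-c_i^\top\ee^Kw^\circ,
\]
and the same holds for $\wt\theta$. As $\psi^1_J(u)=\ee^Kw$, we have $\ee^K=\ee^{\wt K}$. Hence $c_i=\wt c_i$, and (i) is proved.

Now $T=\wt T$, so $\Psi=\wt\Psi$ on all of $\cU$, and $\wt R$ is invariant. Proposition \ref{Pro_matched} gives (iii). By Lemma \ref{Lem_Volterra}, $\ee^{\wt M}-\ee^M$ vanishes on $\iota(\cU)$. This set spans $\CC^\nu$, so (ii) holds.
\proofend

The theorem has the following probabilistic form: nothing about the law of the noisy coordinates is lost by sampling.

\begin{Cor}\label{Cor_path}
For every initial value, the joint law of $(X_k)_{k\in\ZZ_+}$ and $(X_{t,i})_{t\geq0,\,i\in N}$ is determined by the skeleton.
\end{Cor}

\noindent{\bf Proof.}
Two aliases have the same $T$, and $T$ fixes the noisy coordinates, so we may pass to the reduced forms. By the Markov property it is enough to consider
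\[
 \EE\exp\Bigl\{u^\top X_1+\sum_l\lambda_l^\top X_{t_l}\Bigr\}
\]
for finitely many $t_l\in(0,1)$, with purely imaginary $u$ and $\lambda_l$, where each $\lambda_l$ is supported on $N$. By successive conditioning, its exponent is obtained by running the Riccati flow for unit time and adding $\lambda_l$ at time $1-t_l$. This adds the terms $\ee^{(t-1+t_l)M}\lambda_l$, $t\geq1-t_l$, to the right-hand side of \eqref{Volterra}. By Theorem \ref{Thm_main} (iii) these terms are the same for both parameters. So the proof of Lemma \ref{Lem_Volterra} applies unchanged, and by Theorem \ref{Thm_main} (ii) the two exponents coincide.
\proofend

In most applications all the non-negative coordinates are noisy, and then the conditions can be written out. Put
\[
 q_i(w):=A_{iJ}w+w^\top Q_iw,\qquad i=0,\ldots,m .
\]
Let $\fs(\theta)$ be the linear space of matrices $L\in\RR^{J\times J}$ such that
\[
 (q_i\circ\ee^{tK})'(w)\,Lw=0\qquad\text{for all $i\in I$, $t\in\RR$ and $w\in\RR^J$.}
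\]

\begin{Cor}\label{Cor_noisy}
Let $\sigma_i>0$ for all $i\in I$. An admissible $\wt\theta$ is an alias of $\theta$ if and only if, for all $i\in I$, $t\in\RR$ and $w\in\RR^J$,
\begin{gather}
 \wt\alpha_i=\alpha_i,\qquad\wt b_I=b_I,\qquad\wt B_{II}=B_{II},\qquad\wt q_i(\ee^{t\wt K}w)=q_i(\ee^{tK}w),\label{cond1}\\
 \ee^{\wt K}=\ee^K,\qquad\int_0^1\wt q_0(\ee^{s\wt K}w)\,\dd s=\int_0^1q_0(\ee^{sK}w)\,\dd s .\label{cond2}
\end{gather}
Condition \eqref{cond1} implies $\wt K-K\in\fs(\theta)$. If each eigenvalue of $K$ is zero or has negative real part, then the only alias with $\wt K=K$ is $\theta$ itself. In particular:
\begin{itemize}
\item[{\rm(i)}] if $m=d$ (multi-type CIR processes), then $\theta$ has no other alias;
\item[{\rm(ii)}] if $B_{JJ}=0$ (multi-factor Heston models), then $\theta$ has no other alias with $\wt B_{JJ}=0$;
\item[{\rm(iii)}] if the eigenvalues of $B_{JJ}$ have negative real parts, and the columns of the matrices $B_{JJ}^k(TBT^{-1})_{JI}$, $0\leq k<d-m$, span $\RR^J$, then $\theta$ has no other alias.
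\end{itemize}
\end{Cor}

\noindent{\bf Proof.}
We have $\ee^{tM}\iota(u)=\iota(u(t))$, where $w(t)=\ee^{tK}w$ and
\[
 \dot v=B_{II}^\top v+\bigl(q_i(\ee^{tK}w)\bigr)_{i\in I},\qquad \dot u_0=b_I^\top v+q_0(\ee^{tK}w).
\]
The noisy rows of $\ee^{tM}$ and $\ee^{t\wt M}$ agree for all $t$ if and only if $v(t)=\wt v(t)$ for all $t$ and all initial values. This is equivalent to the third and fourth identities in \eqref{cond1}. Given these, taking $u=e_i$ shows that the noisy columns agree if and only if $\wt b_I=b_I$. The matrix $\alpha_i$ is equivalent to the triple $(\sigma_i,c_i,Q_i)$. So conditions (i) and (iii) of Theorem \ref{Thm_main} together are equivalent to \eqref{cond1}. Under \eqref{cond1}, its condition (ii) becomes \eqref{cond2}.

If $f_t:=q_i\circ\ee^{tK}=\wt q_i\circ\ee^{t\wt K}$, then $\partial_tf_t(w)=f_t'(w)Kw=f_t'(w)\wt Kw$. Hence $\wt K-K\in\fs(\theta)$.

On the polynomials of degree at most two, the map $q\mapsto\int_0^1q\circ\ee^{sK}\,\dd s$ has eigenvalues $\int_0^1\ee^{s\lambda}\,\dd s$, where $\lambda$ is a sum of at most two eigenvalues of $K$. Under the stated assumption none of them is zero. So $\wt K=K$ implies $\wt q_0=q_0$, and hence $\wt\theta=\theta$. This gives (i) and (ii). In case (iii), the linear terms in the definition of $\fs(\theta)$ give $A_{IJ}\ee^{tK}L=0$ for all $t$. By the rank condition $L=0$, so $\fs(\theta)=\{0\}$.
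\proofend

\begin{Rem}
For $m\geq1$ the rank condition in (iii) holds outside a proper algebraic subset of the parameter space. Some condition is needed. Indeed, let $Y$ be a CIR process, and let
\[
 \dd Z_t=\begin{bmatrix}-1&-\omega\\ \omega&-1\end{bmatrix}Z_t\,\dd t+\sqrt{Y_t}\,\dd W_t,
\]
where $W$ is a planar Wiener process independent of $Y$. Then $q_1(\ee^{tK}w)=\ee^{-2t}\|w\|^2/2$, and $\omega$ is identified only modulo $2\pi$.

On the other hand, very little noise can be enough. Let $m=d$, and suppose that the vectors $B^ke_i$, or the vectors $(B^\top)^ke_i$, with $i\in N$ and $k\geq0$, span $\RR^d$. By Theorem \ref{Thm_main} (iii) every alias has $\wt B=B$, even if $N$ has a single element.
\end{Rem}

\begin{Rem}
Jumps whose compensator does not depend on the state change $\phi$ but not $\psi$, see \cite[Theorem 2.7]{DufFilSch}. Applying Theorem \ref{Thm_main} with $b=0$ and $\alpha_0=0$, we see that in such models the skeleton still determines $\sigma_i$, $c_i$ and the noisy rows and columns of $B_{II}$.

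In contrast, the choice of the state space matters. Let
\[
 L=\begin{bmatrix}0&4\pi\\-\pi&0\end{bmatrix}\qquad\text{or}\qquad L=0 .
\]
In both cases $\ee^L=\mathrm{Id}$. The Ornstein--Uhlenbeck process with drift matrix $L-5\,\mathrm{Id}$ and noise covariance $10\,\mathrm{Id}-L-L^\top$ therefore has the skeleton $\cN_2(\ee^{-5}z,(1-\ee^{-10})\mathrm{Id})$ in both cases. Summing $ZZ^\top$ over three independent copies $Z$ gives two Wishart processes, see Bru \cite{Bru}. They are affine diffusions on the cone of positive semi-definite matrices, with the same skeleton but different diffusion coefficients. So state dependent noise by itself does not exclude aliasing.
\end{Rem}

\section{CLSE based on discrete time observations}

Fix $d_1$ with $m\leq d_1\leq d$, and write $X_t=(Y_t,Z_t)$, where $Y_t$ consists of the first $d_1$ coordinates. We call an admissible parameter \emph{subcritical} if $\sigma_i>0$ for all $i\in I$, the last $d-d_1$ columns of $B$ vanish, and the eigenvalues of the upper left $d_1\times d_1$ block of $B$ have negative real parts. Thus $Y$ is mean reverting and $Z$ is a vector of log-prices. The model of \cite{BarPapSza} has $m=d_1=1$ and $d=2$.

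Let $\Theta$ be a compact set of subcritical parameters containing the true parameter $\theta$. We assume that
\begin{equation}\label{nosym}
 \text{$\fs(\theta)$ contains no non-zero matrix whose last $d-d_1$ rows vanish.}
\end{equation}
This is automatic if $d_1=m$, that is, for multi-type CIR and multi-factor Heston models. It also follows from the rank condition in Corollary \ref{Cor_noisy} (iii). By that corollary, \eqref{nosym} implies that $\theta$ has no other alias in $\Theta$. Note that $\Theta$ may contain many drift matrices with the same exponential.

For asymptotic normality we need the infinitesimal version of this fact. It holds also at the points where the differential of $B\mapsto\ee^B$ is singular.

\begin{Lem}\label{Lem_immersion}
Assume \eqref{nosym}, and let $\theta+\vare\dot\theta$ be subcritical for all small $|\vare|$. If the derivative of $(\phi^1(\ii\lambda),\psi^1(\ii\lambda))$ with respect to $\vare$ vanishes at $\vare=0$ for all $\lambda\in\RR^d$ with $\|\lambda\|\leq1$, then $\dot\theta=0$.
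\end{Lem}

\noindent{\bf Proof.}
Applying the map $T$ of $\theta$ to all these processes, we may suppose that $\theta$ is its own reduced form. The right-hand side of \eqref{Riccati} for $\theta+\vare\dot\theta$ is then $R+\vare G$ with a polynomial field $G$. Put $G^t(u):=(\Psi^t)'(u)^{-1}G(\Psi^t(u))$. The derivative of the time-one map at $\vare=0$ equals $\Psi'(u)\int_0^1G^t(u)\,\dd t$. It vanishes near $0$ by the identity theorem. Since $\partial_tG^t=[R,G^t]$, we get
\[
 G^1-G^0=\Bigl[R,\int_0^1G^t\,\dd t\Bigr]=0,
\]
so $G$ is invariant.

Both signs of $\vare$ are admissible, so the communicating classes do not depend on $\vare$ when $|\vare|$ is small. The preceding argument applies to the subsystem on the class of any $j\in I$. Denote its flow at $\vare=0$ by $\Phi^t$. By Corollary \ref{Cor_time}, the $j$-th coordinate of its perturbed time-one map is $\Phi_j^{1+\vare\dot\sigma_j/\sigma_j}$. Since $\partial_t\Phi^t_j|_{t=1}$ is not identically zero, differentiation gives $\dot\sigma_j=0$.

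The restriction of $G$ to $\{w=0\}$ is now linear, and by Lemma \ref{Lem_face} (i) it does not depend on $v$. Hence
\[
 G_i=\ell_i(w)u_i+r_i(w)\quad(i\in I),\qquad G_0=r_0(w),\qquad G_J=\dot Kw,
\]
where $\ell_i(w)=2(\dot\alpha_i)_{iJ}w$, and the $r_i$ are real polynomials of degree at most two. We show that $\ell_i=0$.

If $Q_i=0$, then positive semi-definiteness of $\alpha_i\pm\vare\dot\alpha_i$ forces first $(\dot\alpha_i)_{JJ}=0$, and then $\ell_i=0$. If $Q_i\ne0$, choose $w^\circ\in\RR^J$ such that $w^*=\ee^Kw^\circ$ satisfies $w^{*\top}Q_iw^*>0$. Let $u^\rho_s$ be the integral curve of $G$ starting from $(v,p,w)=(-\rho\mathbf 1,-\rho^2,\ii\rho w^\circ)$. In the time scale $s=\tau/\rho$, the vector $v/\rho$ solves a linear equation with coefficients bounded uniformly in $\rho$, while $p$ changes by $O(\rho)$ and $w$ by $O(1)$. So there is $\tau_0>0$ such that, for large $\rho$, the points $u^\rho_{\tau/\rho}$, $\tau\in[0,\tau_0]$, lie in $\cU$. For each such $\tau$, Lemma \ref{Lem_scaling} applies to them with the same $w^\circ$. By invariance, the functions $\tau\mapsto\rho^{-1}\Psi_i(u^\rho_{\tau/\rho})$ solve linear equations with uniformly convergent coefficients, and their initial values are bounded. Along a subsequence they converge to a solution of
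\[
 \dot V=\ii\,\ell_i(w^*)V+\beta
\]
with a real constant $\beta$. By Lemma \ref{Lem_scaling} (ii) and (iii), $V$ is real and negative. Taking imaginary parts gives $\ell_i(w^*)=0$. This holds on a non-empty open set, so $\ell_i=0$.

Thus $R+\vare G$ is an invariant Riccati field with the same $\sigma$ as $R$. By Proposition \ref{Pro_matched} it is matched with $R$. As in the proof of Corollary \ref{Cor_noisy}, condition \eqref{cond1} holds for $\wt\theta=\theta+\vare\dot\theta$, and \eqref{nosym} gives $\dot K=0$. Only $q_0$ can still depend on $\vare$. The derivative of $\phi^1$ is then $\int_0^1\dot q_0(\ee^{sK}w)\,\dd s$. Since each eigenvalue of $K$ is zero or has negative real part, its vanishing gives $\dot q_0=0$.
\proofend

The process $Y$ is itself an affine diffusion whose drift matrix has eigenvalues with negative real parts. By Jin et al.\ \cite{JinKreRud}, from every initial value it converges in law to a unique stationary distribution $\pi_\theta$. Its first and second moments solve stable linear differential equations, so they stay bounded, and $\pi_\theta$ has finite second moments.

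Put $U_k:=(Y_k,Z_k-Z_{k-1})$, $k\in\NN$. Since $\psi^t_l(u)=u_l$ for $l>d_1$, Proposition \ref{Pro_affine} gives
\[
 \EE\bigl(\ee^{\ii\lambda^\top U_k}\,\big|\,X_0,\ldots,X_{k-1}\bigr)=g_\theta(\lambda,Y_{k-1}),\qquad
 g_\theta(\lambda,y):=\exp\Bigl\{\phi^1(\ii\lambda)+\sum_{l\leq d_1}\psi^1_l(\ii\lambda)y_l\Bigr\}.
\]
By \eqref{example}, least squares based on the conditional mean of $U_k$ cannot work in general. We therefore apply the method of Klimko and Nelson \cite{KliNel} to the exponential test functions used in \cite{CarCheFloGhy,Sin}. Let $\wh\theta_n$ be a measurable minimizer over $\vartheta\in\Theta$ of
\[
 f_n(\vartheta):=\frac1n\sum_{k=1}^n\int_{\|\lambda\|\leq1}\bigl|\ee^{\ii\lambda^\top U_k}-g_\vartheta(\lambda,Y_{k-1})\bigr|^2\,\dd\lambda .
\]
Below, gradients with respect to the parameter are taken in affine coordinates on the affine hull of $\Theta$. So some parameters may be fixed, for instance at zero.

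\begin{Thm}\label{Thm_CLSE}
Assume \eqref{nosym}. Let $Y_0$ have distribution $\pi_\theta$, and suppose that $\pi_\theta$ is not concentrated on a hyperplane. Then $\wh\theta_n\as\theta$ as $n\to\infty$. If $\theta$ is an interior point of $\Theta$ relative to its affine hull, then
\[
 \sqrt n\,(\wh\theta_n-\theta)\distr\cN\bigl(0,\,H^{-1}\EE(\mu_1\mu_1^\top)H^{-1}\bigr)\qquad\text{as $n\to\infty$,}
\]
where
\begin{align*}
 H&:=\EE\int_{\|\lambda\|\leq1}\Re\Bigl(\nabla g_\theta(\lambda,Y_0)\,\overline{\nabla g_\theta(\lambda,Y_0)}^{\,\top}\Bigr)\dd\lambda,\\
 \mu_k&:=\int_{\|\lambda\|\leq1}\Re\Bigl(\bigl(\ee^{\ii\lambda^\top U_k}-g_\theta(\lambda,Y_{k-1})\bigr)\overline{\nabla g_\theta(\lambda,Y_{k-1})}\Bigr)\dd\lambda,
\end{align*}
and $H$ is positive definite.
\end{Thm}

\noindent{\bf Proof.}
The Markov chain $(Y_{k-1},U_k)_{k\in\NN}$ is stationary. Since $Y_k$ converges in law to $\pi_\theta$ from every initial value, this chain has a unique invariant distribution, and so it is ergodic. The summands of $f_n$ are bounded and continuous in $\vartheta$. By the ergodic theorem in the separable Banach space of continuous functions on $\Theta$, almost surely $f_n$ converges uniformly to a continuous function $f$, and
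\[
 f(\vartheta)-f(\theta)=\EE\int_{\|\lambda\|\leq1}|g_\vartheta(\lambda,Y_0)-g_\theta(\lambda,Y_0)|^2\,\dd\lambda .
\]
Suppose that this vanishes. By continuity in $\lambda$, the exponents of $g_\vartheta(\lambda,y)$ and $g_\theta(\lambda,y)$ agree for $\|\lambda\|\leq1$ and all $y$ in the support of $\pi_\theta$. This support lies in no hyperplane, so the two pairs $(\phi^1,\psi^1)$ agree at these points $\ii\lambda$, and everywhere by the identity theorem. By Corollary \ref{Cor_noisy} and \eqref{nosym}, $\vartheta=\theta$. Thus $\theta$ is the unique minimizer of $f$, and strong consistency follows.

Let $\theta$ be a relative interior point. If $\dot\theta^\top H\dot\theta=0$, then the derivative of the exponent of $g_\theta(\lambda,y)$ in the direction $\dot\theta$ vanishes for $\|\lambda\|\leq1$ and all $y$ in the support of $\pi_\theta$. Hence Lemma \ref{Lem_immersion} applies and gives $\dot\theta=0$. So $H$ is positive definite.

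In a compact relative neighbourhood of $\theta$, the first and second derivatives of $g_\vartheta(\lambda,y)$ in $\vartheta$ are bounded by $C(1+\|y\|)$ and $C(1+\|y\|^2)$, uniformly in $\|\lambda\|\leq1$. Therefore the Hessian of $f_n$ converges there uniformly, almost surely, to a continuous function whose value at $\theta$ is $2H$. Further, $\nabla f_n(\theta)=-\frac2n\sum_{k=1}^n\mu_k$, and $(\mu_k)_{k\in\NN}$ is a stationary ergodic sequence of square-integrable martingale differences. By Billingsley's central limit theorem \cite{Bil} and the Cram\'er--Wold device,
\[
 \frac1{\sqrt n}\sum_{k=1}^n\mu_k\distr\cN\bigl(0,\EE(\mu_1\mu_1^\top)\bigr).
\]
Almost surely $\nabla f_n(\wh\theta_n)=0$ for all large $n$. Expanding this equation around $\theta$ and applying Slutsky's lemma finishes the proof.
\proofend

\end{document}
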